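# A Short Proof of the Greedy Decision Procedure for Two-Channel Prefix-Free Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one channel, the Kraft inequality tells exactly which codeword lengths a prefix-free code can have. For two channels it is only necessary. Yin, Ng, Shing, Lai and Wang filled this gap with a greedy algorithm that packs rectangles in aligned positions, where the widths are powers of $q_1$ and the heights are powers of $q_2$. In this paper, we give a short, self-contained proof of their theorem that the algorithm finds a packing whenever one exists. It covers all $q_1,q_2\ge2$ and all finite sets of disjoint integer rectangles as containers. The proof shows that the pieces left over by any placement of the current block can be packed into those left over by the greedy placement.

## I. Introduction

A code is *prefix-free* if no codeword begins with another, so that a message can be decoded without looking ahead. For a single channel, the Kraft inequality [1] describes the possible codeword lengths, and the Huffman procedure [2] finds an optimal code.

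Yao and Yeung [3] studied codes whose codewords are spread over several channels. The Kraft inequality remains necessary in this setting, but it is no longer sufficient [3], [4]. Yin, Ng, Shing, Lai and Wang [4] turned the existence question for two channels into a constrained rectangle packing problem and solved it by a greedy algorithm. They later showed how to construct the codewords in polynomial time [5].

Related greedy rules are older. In one dimension, taking the smallest free piece that fits is the rule of the buddy allocator [6] and of the Kraft–Chaitin construction [7]. Korst, Aarts and Lenstra [8] gave an exact algorithm for scheduling periodic tasks with divisible periods and execution times. Hanen, Grus, Hanzálek and Lenstra [9] recently restated it as a widest-first packing algorithm, quoting its correctness from [8]. The algorithm of [4] differs in that it switches between widest and tallest blocks and accepts arbitrary containers.

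The correctness proof in [4] takes seven lemmas and two claims. It analyzes the cutting of a container by a recursion over as many as eight remainder regions. It then moves a block of a hypothetical solution to the greedy position by repeated swaps, checking each time that no other block crosses a boundary. Can the recursion and the swaps be avoided?

In this paper, we prove the same theorem ([4, Thm. 4], stated below as Theorem 1) from two observations.

- The cutting of a rectangle is the product of two one-dimensional cuttings. This replaces Lemmas 1–5 of [4].
- A block that spans the width of its container leaves pieces whose sizes do not depend on its position. Regrouping these pieces once shows that the greedy choice is the best one. This replaces Lemma 7 and both claims of [4].

The packing model, the algorithm and the interchangeability of equal containers come from [4]. The list of leftover pieces is familiar from [6], [7]. No result of these papers is assumed. Our account of [8] follows [9], and we have not compared our argument with the proofs in [5] or [8].

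## II. Two-Channel Prefix-Free Codes and Rectangle Packing

Fix integers $q_1,q_2\ge2$. All powers have nonnegative integer exponents.

**Definition 1 (Two-Channel Prefix-Free Codes).** A *word* is a pair $(u_1,u_2)$, where $u_i$ is a finite, possibly empty string over $\{0,\dots,q_i-1\}$. Its *length* is $(|u_1|,|u_2|)$. Two words are *prefix-free* if, in at least one channel, neither string is a prefix of the other. A *prefix code* is a finite family of pairwise prefix-free words.

**Definition 2 (Intervals and Tiles).** A *$q$-interval* is an interval $[kt,(k+1)t)$, where $k$ is an integer and $t$ is a power of $q$. A *tile* is the product of a $q_1$-interval and a $q_2$-interval.

Tiles are the "regular aligned regions" of [4]. Any two $q$-intervals are nested or disjoint, because the endpoints of the longer one are multiples of the length of the shorter one.

We recall the translation from codes to packings [4]. Suppose that $m\ge1$ codeword lengths are prescribed, and let $\ell_i$ be the greatest length in channel $i$. Associate with a string $u_i$ of length at most $\ell_i$ the $q_i$-interval of numbers in $[0,q_i^{\ell_i})$ whose $\ell_i$-digit integer part begins with $u_i$. Two such intervals meet exactly when one string is a prefix of the other. The words of length $(i,j)$ thus correspond to the tiles of width $q_1^{\ell_1-i}$ and height $q_2^{\ell_2-j}$ in
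$$C_0=[0,q_1^{\ell_1})\times[0,q_2^{\ell_2}).$$
Two words are prefix-free exactly when their tiles are disjoint. So the desired code exists if and only if $C_0$ contains disjoint tiles of the corresponding sizes.

## III. Decision Procedure for Two-Channel Prefix-Free Codes

### A. Problem Formulation

A rectangle of width $w$ and height $h$ has *size* $[w,h]$. The size is *regular* if $w$ is a power of $q_1$ and $h$ is a power of $q_2$. We write $[w,h]\preceq[w',h']$ if $w\le w'$ and $h\le h'$.

For sorting, and for the word "smallest", sizes are compared lexicographically by $(\max\{w,h\},w,h)$. This total order extends $\preceq$.

**Definition 3 (Constrained Rectangle Packing Problem).** A *block* is a regular size. A *container* is a rectangle $[x,x')\times[y,y')$ with integer corners. Let $\mathcal B$ be a finite multiset of blocks and $\mathcal C$ a finite set of disjoint containers. A *solution* to $(\mathcal B,\mathcal C)$, or *packing*, assigns to each block a tile of that size inside some container, so that the assigned tiles are pairwise disjoint.

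### B. The Algorithm

**Definition 4 (Cutting Function).** For a container $C$ and a regular size $s$, let $\sigma(C,s)$ be the partition of $C$ into the fewest tiles of size $\preceq s$. Let $\sigma(\mathcal C,s)=\bigcup_{C\in\mathcal C}\sigma(C,s)$.

The first lemma shows that this partition exists and is unique.

**Lemma 1 (Cutting).** *Let $X$ and $Y$ be finite unions of intervals $[k,k+1)$ with $k\in\mathbb Z$, and let $s=[W,H]$ be regular. Let $I$ range over the inclusion-maximal $q_1$-intervals of length at most $W$ in $X$. Let $J$ range over the inclusion-maximal $q_2$-intervals of length at most $H$ in $Y$.*

*Then the tiles $I\times J$ partition $X\times Y$, and every tile of size $\preceq s$ in $X\times Y$ lies in one of them. If $X\times Y$ is a container, they form $\sigma(X\times Y,s)$.*

*Proof.* Every $q_1$-interval of length at most $W$ in $X$, including every unit interval, lies in a maximal one. Distinct maximal ones are not nested, so they are disjoint. The same holds for $Y$, and taking products gives the first two assertions. Hence every other partition into tiles of size $\preceq s$ properly refines this one, and has more parts. ∎

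**Algorithm 1** (Yin, Ng, Shing, Lai and Wang [4]).

*Input:* blocks $B_1,\dots,B_m$ in descending order, and a finite set $\mathcal C$ of disjoint containers.

For $i=1,\dots,m$:

1. Let $W$ be the greatest width and $H$ the greatest height among $B_i,\dots,B_m$. Replace $\mathcal C$ by $\sigma(\mathcal C,[W,H])$.
2. If no container has size $\succeq B_i$, return $\bot$. Otherwise choose any smallest such container $C$.
3. Put $B_i$ in the lower-left corner of $C$, and replace $C$ by its uncovered part, if there is one.

Return the locations of the blocks.

By the sorting, the longer side of $B_i$ is at least as long as every side of every later block. Therefore
$$B_i\text{ has width }W\text{ or height }H.\tag{1}$$
In particular, $B_i$ spans $C$ in one direction, so the uncovered part in Step 3 is a container or is empty.

**Theorem 1** ([4, Thm. 4])**.** *Let $q_1,q_2\ge2$, let $\mathcal B$ be a finite multiset of blocks, and let $\mathcal C$ be a finite set of disjoint containers. However ties are broken, Algorithm 1 returns a solution to $(\mathcal B,\mathcal C)$ if one exists, and returns $\bot$ otherwise. Answering $0$ on $\bot$ and $1$ otherwise therefore decides whether a solution exists.*

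The proof follows two lemmas on the space that a block leaves behind.

### C. Properties of the Solutions

We use $+$ and $-$ for adding and removing members of multisets.

**Definition 5 (Packing Order).** For finite multisets $\mathcal A$ and $\mathcal C$ of regular sizes, write $\mathcal A\sqsubseteq\mathcal C$ if the blocks $\mathcal A$ can be packed into disjoint tiles whose sizes are $\mathcal C$.

A translation between two tiles of equal size shifts each coordinate by a multiple of the corresponding side, so it maps subtiles to subtiles. A tile can thus be moved together with its contents. It follows that the locations of the tiles in Definition 5 are irrelevant, and that $\sqsubseteq$ is transitive. The relation is also preserved when the same multiset is added to both sides.

Fix a power $w$ of $q_1$. For powers $a\le b$ of $q_2$, let $L(a,b)$ consist of $q_2-1$ copies of $[w,t]$ for each power $t$ of $q_2$ with $a\le t<b$. By definition,
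$$L(a,c)=L(a,b)+L(b,c)\qquad\text{for }a\le b\le c.\tag{2}$$

**Lemma 2 (Leftover).** *Let $R\subseteq T$ be tiles of sizes $[w,a]$ and $[w,b]$. Then $T\setminus R$ has a partition into tiles of sizes $L(a,b)$, and every tile in $T\setminus R$ lies in one of the parts. In particular,*
$$[w,a]+L(a,b)\sqsubseteq[w,b].\tag{3}$$

*Proof.* Write $T=I\times J$ and $R=I\times K$, so that $T\setminus R=I\times(J\setminus K)$. The $q_2$-intervals in $J$ form a $q_2$-ary tree under inclusion. The maximal ones disjoint from $K$ are the siblings of the nodes on the path from $K$ up to, but excluding, $J$. There are $q_2-1$ of these for each power $t$ with $a\le t<b$. Apply Lemma 1 with $s=[w,b]$. ∎

**Lemma 3 (Best Fit).** *Let $\mathcal B$ and $\mathcal C$ be finite multisets of regular sizes, and let $B=[w,h]\in\mathcal B$. Suppose that no member of $\mathcal C$ is wider than $B$, and that $C=[w,c]$ has the least height among the members that are $\succeq B$. Then*
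$$\mathcal B\sqsubseteq\mathcal C\quad\Longleftrightarrow\quad\mathcal B-B\sqsubseteq\mathcal C-C+L(h,c).$$

*Proof.* The right side implies the left because $B+L(h,c)\sqsubseteq C$ by (3).

Conversely, take a packing of $\mathcal B$ into $\mathcal C$. It puts $B$ in a container of some size $D=[w,d]$ with $d\ge c$. By Lemma 2,
$$\mathcal B-B\sqsubseteq\mathcal C-D+L(h,d).$$
If $d=c$, this is the assertion. Otherwise write $\mathcal C=\mathcal E+C+D$. Using (2) and then (3),
$$\mathcal B-B\;\sqsubseteq\;\mathcal E+C+L(h,d)\;=\;\mathcal E+\bigl(C+L(c,d)\bigr)+L(h,c)\;\sqsubseteq\;\mathcal E+D+L(h,c).$$
Since $\mathcal E+D=\mathcal C-C$, the proof is complete. ∎

*Example 1.* Let $q_2=2$, and consider a block of height $1$ and containers of heights $2$ and $8$, all of equal width. The greedy choice leaves pieces of heights $1,8$. The other choice leaves pieces of heights $1,2,2,4$, and the last three fit into the piece of height $8$.

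### D. Correctness of the Algorithm and Time Complexity

*Proof of Theorem 1.* The algorithm only subdivides containers and removes the space it assigns. Each block is put in the corner of a tile at least as wide and as tall as itself, so it occupies a tile. Hence any output other than $\bot$ is a solution.

It remains to show that an iteration applied to a solvable instance does not fail and leaves a solvable instance. All remaining blocks are $\preceq[W,H]$, so by Lemma 1 a solution survives Step 1. The containers are now tiles, and one of them can hold $B_i$, so Step 2 does not fail.

Lemmas 2 and 3 also hold with the two coordinates exchanged. By (1), we may therefore assume that $B_i=[W,h]$. No container is wider than $B_i$, so those that can hold it all have width $W$, and Step 2 chooses one of least height, say $C$ of height $c$.

By Lemma 3, the later blocks can be packed into the other containers together with tiles of sizes $L(h,c)$. By Lemma 2, the uncovered part of $C$ splits into tiles of exactly these sizes. So the instance left by Step 3 is solvable, and the theorem follows by induction. ∎

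The same lemmas give an efficient test for the coding problem. As in [4], we store only the number of containers of each size. Lemma 3 lets us always take a widest block, as in [8], [9], and the test then becomes subtraction with borrowing.

**Algorithm 2.**

*Input:* $m\ge1$ codeword lengths, with maxima $\ell_1$ and $\ell_2$ in the two channels.

Set $(n_0,\dots,n_{\ell_2})=(1,0,\dots,0)$. For $i=0,\dots,\ell_1$:

1. For each prescribed length of the form $(i,j)$, counted with multiplicity, scan down from $j$ to find the largest $k\le j$ with $n_k>0$. Reject if there is none. Otherwise subtract $1$ from $n_k$ and add $q_2-1$ to each of $n_{k+1},\dots,n_j$.
2. If $i<\ell_1$, multiply every $n_j$ by $q_1$.

Accept.

**Corollary 1.** *Algorithm 2 accepts if and only if a two-channel prefix code with the prescribed lengths exists. It uses $O\bigl(m+(\ell_1+1)(\ell_2+1)\bigr)$ arithmetic operations, and its counters never exceed $q_1^{\ell_1}q_2^{\ell_2}$.*

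*Proof.* In round $i$, let $n_j$ count containers of size $[q_1^{\ell_1-i},q_2^{\ell_2-j}]$, starting from the single container $C_0$. Each subtraction is the replacement in Lemma 3, and a rejection means that no container can hold the block. Step 2 cuts every container into $q_1$ narrower ones. All remaining blocks are at most this wide, so Lemma 1 applies. Each step thus yields an equivalent instance, which proves correctness. The total area of the containers never grows, which bounds the counters.

Grouping the lengths by $i$ costs $O(m+\ell_1)$, and the multiplications cost $O(\ell_1(\ell_2+1))$. A successful scan makes every zero that it passes positive and creates at most one new zero. There are $\ell_2$ zeros at the start, so all successful scans together pass at most $m+\ell_2$ zeros. At most one scan fails, at cost $O(\ell_2+1)$. ∎

This count is within the bound $O(m\log m+m\max\{\ell_1,\ell_2\}+\ell_1^2+\ell_2^2)$ given in [4].

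*Example 2.* The binary lengths $(0,1)$ and $(1,0)$ satisfy the Kraft inequality but admit no prefix code [4]. In round $0$, the counters change from $(1,0)$ to $(0,1)$ and then to $(0,2)$. In round $1$, the length $(1,0)$ is rejected because $n_0=0$.

## IV. Concluding Remarks

We proved the correctness of the greedy algorithm of [4] by comparing leftover spaces. The order of the blocks entered only through (1), so any widest or tallest remaining block may be packed next. The restriction to two channels matters in Lemma 3: once the width is fixed, the containers that can hold a block are totally ordered by height. With three channels they can be incomparable, and the argument does not apply.
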